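# Limit laws for martingales and their compensators: a converse to Lenglart's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all càdlàg limits, in the sense of finite dimensional distributions, of pairs $(M_n,\langle M_n\rangle)$, where the $M_n$ are real, locally square integrable martingales started at $0$. No negligibility condition is imposed on the jumps. At a fixed time, two laws are the limits of some martingales and of their compensators if and only if they satisfy Lenglart's inequality for every translate. For an arbitrary Lévy process and an arbitrary subordinator, the criterion becomes an explicit inequality between their characteristics. We also identify the Lévy pairs that are $\mathcal J_1$-limits. Finally, for continuous martingales whose compensators converge to a stable subordinator of index $\alpha/2\neq1/2$, we find all strictly $\alpha$-stable limits.

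## 1. Introduction

Let $M_n$ be real, locally square integrable martingales started at $0$. Suppose that their compensators $A_n=\langle M_n\rangle$ converge in law to a process $A$, which may jump. What can the limit of $M_n$ be?

When the compensators converge in probability, the classical theory gives a mixed Gaussian limit under Lindeberg and measurability conditions (Hall and Heyde, 1980). Rémillard and Vaillancourt (2023a, 2023b, 2025) seek the same conclusion from convergence in law. The last of these papers takes $A$, or its inverse, to be a Lévy process. It asserts that the limit is $W\circ A$, with $W$ a Brownian motion independent of $A$. That assertion is incorrect as stated (Example 2.1): its hypotheses do not single out one limit. Our purpose is to find the whole set of limits.

At a fixed time the answer is short. Let $\xi$ be a real random variable and $T$ a non-negative one. There are martingales with $M_n(1)\to\xi$ and $A_n(1)\to T$ in law if and only if
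$$
E\{(\xi-c)^2\wedge r\}\le c^2+E(T\wedge a)+rP(T>a),\qquad c\in\mathbb R,\quad a,r\ge0. \tag{1.1}
$$
This is a form of the inequality of Lenglart (1977), applied to $(M_n-c)^2$. That inequality is therefore the only constraint linking the two laws.

The closest earlier result is that of Gushchin (2018), who described the joint laws of $(M_\infty^2,\langle M\rangle_\infty)$ for $L^2$-bounded martingales. Keeping the sign of $M$ brings in new constraints, and it is what allows increments to be added to obtain results about processes.

Section 2 describes the joint limits, at one time and as processes, and proves the role of (1.1) through a coupling theorem. Section 3 classifies the Lévy limits compatible with a given subordinator. Section 4 treats continuous martingales with stable limits. Auxiliary results are in Appendices A and B, and the main proofs are in Appendix C.

## 2. Main results

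Throughout, a *martingale* is a real, càdlàg, locally square integrable local martingale started at $0$. Each $M_n$ may have its own stochastic basis, satisfying the usual conditions, and $A_n=\langle M_n\rangle$ is its predictable quadratic variation. For $c\in\mathbb R$ and $a\ge0$, put
$$
U_{c,a}(x,s)=(x-c)^2\,\mathbb I(s\le a)-s\wedge a .
$$

### 2.1. Mode of convergence

We write $\rightsquigarrow$ for convergence in law. For processes it means convergence of the finite dimensional distributions along a dense set of times, the same set being used for $M_n$ and $A_n$.

If the limits are càdlàg and $A$ has no fixed time of discontinuity, the convergence extends to all times. Indeed, increments of $A_n$ over short intervals are then asymptotically small by monotonicity, and so are those of $M_n$ by Lenglart's inequality.

**Example 2.1.** Let $N$ be a standard Poisson process and $M_n(t)=N_t-t$ for all $n$. Then $A_n(t)=t$, and Hypothesis 2.1 of Rémillard and Vaillancourt (2025) holds. The limit is not Brownian, contrary to their Theorem 2.3.

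Excluding jumps does not secure independence from the clock, at least for the present mode of convergence. Let $A_t=\inf\{s:W_s+s>t\}$, an inverse Gaussian subordinator. During the $k$-th time interval of length $2^{-n}$, run $W$ from time $A_{(k-1)2^{-n}}$ to time $A_{k2^{-n}}$. This gives continuous martingales with $(M_n,A_n)\rightsquigarrow(t-A_t,A_t)_{t\ge0}$.

### 2.2. Hypotheses and main results

**Hypothesis 2.1.** The random vector $(\xi,T)$ takes values in $\mathbb R\times[0,\infty)$, and
$$
E\{(\xi-c)^2;\,T\le a\}\le c^2+E(T\wedge a)\qquad\text{for all }c\in\mathbb R,\ a\ge0. \tag{2.1}
$$

**Theorem 2.1.** *Let $(\xi,T)$ take values in $\mathbb R\times[0,\infty)$.*

(a) *There are martingales with $(M_n(1),A_n(1))\rightsquigarrow(\xi,T)$ if and only if Hypothesis 2.1 holds. They can then be chosen square integrable.*

(b) *Suppose that $ET<\infty$. There is a martingale $M$ such that $(M(1),\langle M\rangle_1)$ has exactly the law of $(\xi,T)$ if and only if Hypothesis 2.1 holds and $E\xi^2=ET$. Its compensator can then be chosen continuous.*

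**Remark 2.1.** If $ET<\infty$, letting $a\to\infty$ in (2.1) gives $E\xi=0$ and $E\xi^2\le ET$. When $E\xi=0$ and $E\xi^2=ET$, we can subtract (2.1) from the identity $E(\xi-c)^2=c^2+ET$. The hypothesis then reads
$$
\operatorname{Var}(\xi\mid T>a)\ \ge\ E(T-a\mid T>a)\qquad\text{whenever }a\ge0,\ P(T>a)>0. \tag{2.2}
$$

Gushchin's condition is the case $c=0$ of (2.1), and it does not suffice here. For instance, let $(\xi,T)$ equal $(-1,1)$ with probability $2/3$ and $(2,4)$ otherwise. Then $E\xi=0$ and $\xi^2=T$, so (2.1) holds for $c=0$, but (2.2) fails at $a=1$.

Part (b) is the counterpart, for the compensator, of the theorem of Rogers (1993) on a martingale and its maximum.

The same test functions describe the limiting processes.

**Theorem 2.2.** *Let $(X,A)$ be a càdlàg process started at $(0,0)$, with $A$ non-decreasing. There are martingales with $(M_n,A_n)\rightsquigarrow(X,A)$ if and only if, for all $c\in\mathbb R$ and $a\ge0$, the process $U_{c,a}(X_t,A_t)$ is a supermartingale in the natural filtration of $(X,A)$.*

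In applications one knows the limit of the compensators but not its dependence on the limit of the martingales. The next theorem removes the unknown coupling.

**Theorem 2.3.** *Given the laws of a real variable $\xi$ and of a non-negative variable $T$, the following are equivalent.*

1. *There are martingales with $M_n(1)\rightsquigarrow\xi$ and $A_n(1)\rightsquigarrow T$.*
2. *Some coupling of the two laws satisfies Hypothesis 2.1.*
3. *The inequalities (1.1) hold.*

*If these conditions hold and $E\xi^2=ET<\infty$, a single martingale realizes both laws.*

The point of the proof is that one coupling is optimal in (2.1) for all $a$ at once. It is built from a nested family of intervals with moving centres.

**Example 2.2.** Suppose that $m=ET<\infty$ and that $E(T-a)^+\le mP(T>a)$ for all $a\ge0$. Constants and exponential variables have this property. The right side of (1.1) is then at least $c^2+m\wedge r$. So the possible limits of $M_n(1)$ are exactly the centred laws with variance at most $m$.

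## 3. Lévy limits with a prescribed compensator

### 3.1. Early work

For continuous martingales, the joint laws of $(M,\langle M\rangle)$ at one time are those of a stopped space-time Brownian motion. These were characterized by Rost (1971). Embeddings of processes with jumps in Brownian motion go back to Monroe (1972), and Simon (1999) studied subordination without independence. Recently, Abi Jaber, Attal and Søjmark (2026) obtained hitting times of curved boundaries as limits of continuous clocks. Brutsche (2026) gave sufficient conditions for stable convergence to discontinuous limits.

We know of no earlier criterion that decides, from their separate characteristics, whether a Lévy process and a subordinator are the limits of martingales and of their compensators.

### 3.2. The criterion

Let $X$ be a real Lévy process with characteristics $(b,\sigma^2,\Pi)$ for the truncation $\chi(x)=x\,\mathbb I(|x|\le1)$. For $r>c^2$, put $g_{c,r}(x)=(x-c)^2\wedge r-c^2$ and
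$$
\ell(c,r)=\sigma^2-2bc+\int\{g_{c,r}(x)+2c\chi(x)\}\,\Pi(dx).
$$
The integrand is bounded and equals $x^2$ near $0$.

Let $A$ be a subordinator with drift $\delta$ and Lévy measure $\nu$, and write $\bar\nu(a)=\nu((a,\infty))$. For $r\ge0$, put
$$
\theta(r)=\inf_{a>0}\Big\{\delta+\int(s\wedge a)\,\nu(ds)+r\bar\nu(a)\Big\}.
$$
This function is finite, continuous, concave and non-decreasing, with $\theta(0)=\delta$.

**Hypothesis 3.1.** $\ell(c,r)\le\theta(r)$ whenever $r>c^2$.

**Theorem 3.1.** *Let $X$ and $A$ be càdlàg processes started at $0$, each with independent increments and no fixed time of discontinuity. Assume that $A$ is non-decreasing.*

(a) *There are martingales with $M_n\rightsquigarrow X$ and $A_n\rightsquigarrow A$ if and only if $\xi=X_t-X_s$ and $T=A_t-A_s$ satisfy (1.1) for all $s<t$.*

(b) *If $X$ is a Lévy process and $A$ is a subordinator, such martingales exist if and only if Hypothesis 3.1 holds. They can then be chosen so that $(M_n,A_n)$ converges to a two-dimensional Lévy process.*

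Joint convergence in the $\mathcal J_1$-topology, the conclusion sought by Rémillard and Vaillancourt (2025), is more restrictive. For Lévy pairs it constrains two conditional moments, and nothing else.

**Proposition 3.2.** *Let $(X,A)$ be a two-dimensional Lévy process with $A$ non-decreasing, and let $\mathcal A=\sigma(A_t:t\ge0)$. There are martingales such that $(M_n,A_n)$ converges in law to $(X,A)$ in the $\mathcal J_1$-topology of $D([0,\infty),\mathbb R^2)$ if and only if*
$$
E(X_t^2\mid\mathcal A)\le A_t\quad\text{and}\quad E(X_t\mid\mathcal A)=0\qquad\text{for all }t.
$$

### 3.3. Applications

**Example 3.1** (gamma clock). Take $\delta=0$ and $\nu(ds)=s^{-1}e^{-s}ds$, the clock in Example 3.4 of Rémillard and Vaillancourt (2025). Then
$$
\theta(r)=\inf_{a>0}\{1-e^{-a}+(a+r)\bar\nu(a)\}.
$$
With $\mathcal E$ standard exponential, $e^a\bar\nu(a)=E\{1/(a+\mathcal E)\}$. This is at least $1/(a+1)$, and it equals $a^{-1}-a^{-2}+O(a^{-3})$ as $a\to\infty$. Hence $\theta(r)=1$ for $r\ge1$, and $\theta(r)<1$ for $r<1$.

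Let $X$ be the symmetric random walk with steps $\pm x$, $x>0$, taken at total rate $x^{-2}$. Like the variance gamma process $W\circ A$, it has variance $t$. Here $\sup_c\ell(c,r)=1\wedge(r/x^2)$. By concavity of $\theta$, this walk is a possible limit if and only if $x\ge1$.

**Example 3.2** (stable clock). Let $0<\alpha<2$, $\delta=0$ and $\bar\nu(a)=a^{-\alpha/2}$. The infimum defining $\theta$ is attained at $a=\alpha r/2$, so
$$
\theta(r)=\frac{2}{2-\alpha}\Big(\frac2\alpha\Big)^{\alpha/2}r^{1-\alpha/2}.
$$
Let $X$ be strictly $\alpha$-stable, possibly zero, with
$$
\Pi((x,\infty))=k_+x^{-\alpha},\qquad \Pi((-\infty,-x))=k_-x^{-\alpha},\qquad x>0. \tag{3.1}
$$
By scaling, only $r=1$ needs checking. For $\alpha\ne1$, an integration by parts in $\ell(c,1)$ shows that $X$ is a possible limit if and only if, for all $|c|<1$,
$$
k_+(1+c)^{1-\alpha}\Big(1-\frac c{1-\alpha}\Big)+k_-(1-c)^{1-\alpha}\Big(1+\frac c{1-\alpha}\Big)\le\Big(\frac2\alpha\Big)^{\alpha/2}. \tag{3.2}
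$$
For $\alpha=1$ we have $k_+=k_-=k$, and the condition is
$$
2k-kc\log\frac{1+c}{1-c}-bc\le\sqrt2\qquad\text{for all }|c|<1 .
$$

Independent subordination gives the single point $k_+=k_-=E|Z|^\alpha/2$, with $Z$ standard normal. The left side of (3.2) is concave in $c$, so in the symmetric case the condition is $k_++k_-\le(2/\alpha)^{\alpha/2}$. This is the sharp constant in the moment inequality of Wang (1991).

If $\alpha<1$ and $k_-=0$, the maximum is at $c=-\alpha$, and the condition is $k_+\le(1-\alpha)^\alpha(2/\alpha)^{\alpha/2}$. The martingales can thus converge to a strictly increasing process.

## 4. Continuous martingales with stable limits

A continuous martingale is exactly a Brownian motion run at its compensator. For this class we do not have an analogue of Hypothesis 3.1 for a general subordinator. We can, however, settle the strictly stable case for $\alpha\ne1$.

Consider Hermite's equation
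$$
\phi''-x\phi'+\alpha\phi=0. \tag{4.1}
$$
Call $(y,z)$ an *$\alpha$-interval* if $y<z$ are consecutive zeros of a non-zero solution $\phi$. Let $\rho_{y,z}$ be the probability on $\{y,z\}$ with weights proportional to $e^{-x^2/2}|\phi'(x)|$. As the interval varies, the points
$$
\Big(\int(x^+)^\alpha\,d\rho_{y,z},\ \int(x^-)^\alpha\,d\rho_{y,z}\Big)
$$
trace a curve $\Gamma_\alpha$. Let $K_\alpha$ be the closed convex hull of $\Gamma_\alpha$ if $\alpha>1$, and of $\Gamma_\alpha\cup\{(0,0)\}$ if $\alpha<1$.

**Theorem 4.1.** *Let $\alpha\in(0,2)\setminus\{1\}$, and let $A$ and $X$ be as in Example 3.2. There are continuous martingales with $M_n\rightsquigarrow X$ and $A_n\rightsquigarrow A$ if and only if $(k_+,k_-)\in K_\alpha$.*

The proof shows that every skewness occurs, and that the limit can vanish when $\alpha<1$ but not when $\alpha>1$. The extremal martingales are built from the square root boundaries of Breiman (1967); see also Greenwood and Perkins (1983). The matching bound is an asymmetric version of the argument of Davis (1976).

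## Appendix A. A family of supermartingales

**Lemma A.1.** *If $M$ is a martingale with compensator $A$, then $U_{c,a}(M_t,A_t)$ is a supermartingale.*

*Proof.* The set $\{A\le a\}$ is predictable. The integral $M'=\int\mathbb I(A\le a)\,dM$ has compensator $A'=\int\mathbb I(A\le a)\,dA\le a$. Hence $(M'-c)^2-A'$ is a uniformly integrable martingale.

On $\{A_t\le a\}$ we have $(M'_t,A'_t)=(M_t,A_t)$. On $\{A_t>a\}$ we have $(M'_t,A'_t)=(M'_\infty,A'_\infty)$. Therefore
$$
U_{c,a}(M_t,A_t)=(M'_t-c)^2-A'_t-\mathbb I(A_t>a)\{(M'_\infty-c)^2+a-A'_\infty\}.
$$
The last term subtracted is integrable and non-decreasing in $t$. ∎

**Lemma A.2.** *Let $0=t_{n,0}\le\dots\le t_{n,m}$, and suppose that $((M_n,A_n)(t_{n,i}))_{i\le m}\rightsquigarrow(V_i)_{i\le m}$. Then $U_{c,a}(V_i)$ is a supermartingale in the filtration of $(V_i)$.*

*Proof.* Let $f\ge0$ be continuous with compact support. Suppose first that $a$ is not an atom of the second coordinate of any $V_i$. We pass to the limit in Lemma A.1 and obtain
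$$
E\{f(V_0,\dots,V_i)U_{c,a}(V_j)\}\le E\{f(V_0,\dots,V_i)U_{c,a}(V_i)\},\qquad i<j.
$$
On the left this uses Fatou's lemma, since $U_{c,a}\ge-a$. On the right the integrand is bounded and almost surely continuous.

The same two arguments remove the restriction on $a$, because $U_{c,a'}\to U_{c,a}$ pointwise as $a'\downarrow a$. The case $i=0$ shows that each $U_{c,a}(V_j)$ is integrable. The inequality then extends to all bounded measurable $f\ge0$. ∎

## Appendix B. Hermite's equation

We first recall some standard facts; see Greenwood and Perkins (1983) and Olver et al. (2010, Chapter 12).

For $-\infty\le y<z\le\infty$, let $\lambda(y,z)$ be the first Dirichlet eigenvalue of $-d^2/dx^2+x\,d/dx$ in $L^2((y,z),e^{-x^2/2}dx)$. It is continuous, decreases strictly as the interval grows, and tends to infinity as the interval shrinks to a point. The $\alpha$-intervals are the bounded intervals with $\lambda=\alpha$.

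For $\alpha\in(0,2)\setminus\{1\}$, let $H_\alpha=e^{x^2/4}D_\alpha$, where $D_\alpha$ is the parabolic cylinder function. It solves (4.1), and
$$
H_\alpha(x)\sim x^\alpha,\qquad |H_\alpha(-x)|\sim Ce^{x^2/2}x^{-\alpha-1}\qquad(x\to\infty),
$$
with $C>0$. Its largest zero $\mu_\alpha$ satisfies $\lambda(\mu_\alpha,\infty)=\alpha$. So $\mu_\alpha$ is continuous in $\alpha$ and, since $\lambda(0,\infty)=1$, it has the sign of $\alpha-1$.

It follows that the $\alpha$-intervals are the $(y,z(y))$ with $y<\mu_\alpha$, where $z(y)$ increases continuously from $-\mu_\alpha$ to $\infty$. This family is invariant under $x\mapsto-x$.

If $h$ solves (4.1), then $e^{-x^2/2}(h\phi'-h'\phi)$ is constant. Comparing its values at $y$ and $z$ gives
$$
\int h\,d\rho_{y,z}=0. \tag{B.1}
$$

**Lemma B.1.** *The closure of $\Gamma_\alpha$ contains $(|\mu_\alpha|^\alpha,0)$ and $(0,|\mu_\alpha|^\alpha)$. Every ray from the origin in the open quadrant contains a point of $\Gamma_\alpha$ given by an interval with $y<0<z$.*

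*Proof.* Let $y\uparrow\mu_\alpha$ and apply (B.1) to $h(x)=H_\alpha(-x)$. Then $\rho_{y,z}(\{z\})|H_\alpha(-z)|$ stays bounded, so $\rho_{y,z}(\{z\})z^\alpha\to0$. Together with symmetry, this proves the first assertion.

The intervals containing $0$ give a continuous arc in the open quadrant. If $\alpha<1$, this arc is all of $\Gamma_\alpha$. If $\alpha>1$, its ends correspond to the intervals $(0,z(0))$ and $(-z(0),0)$. In both cases it joins a non-zero point of one axis to a non-zero point of the other. ∎

**Lemma B.2.** *Fix $y<0<z$. For $p\in(0,2)\setminus\{1\}$ there are real numbers $u_p,v_p$, continuous in $p$, with the following properties.*

1. *For every stopping time $T$ of a filtration in which $W$ is a Brownian motion, with $ET^{p/2}<\infty$,*
$$
u_pE(W_T^+)^p+v_pE(W_T^-)^p\le ET^{p/2}.
$$
2. *Some solution $h$ of $h''-xh'+ph=0$ satisfies $h(z)=u_pz^p-1$ and $h(y)=v_p|y|^p-1$.*

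*Proof.* Let $\psi$ solve $\psi''-x\psi'=(2-p)\psi$ on $[y,z]$, with $\psi(y)=\psi(z)=p$. By the maximum principle this problem has a unique solution, which is continuous in $p$ and satisfies $\psi\le p$. In particular $\psi'(y)\le0\le\psi'(z)$. Put
$$
h_1=\frac{x\psi-\psi'}{p-1},\qquad h=\frac{xh_1-\psi}{p}.
$$
Differentiation gives $h_1'=\psi$ and $h'=h_1$, so $h''-xh'+ph=0$. Define $u_p$ and $v_p$ by property 2.

Let $w=h+1$ on $[y,z]$, and $w=u_p(x^+)^p+v_p(x^-)^p$ elsewhere. The function $pw-xw'$ vanishes outside $[y,z]$. Inside it equals $p-\psi$, which is non-negative and vanishes at both ends. Hence $w$ is $C^1$, and $w(x)/|x|^p$ is non-increasing in $|x|$ on each half-line. Thus
$$
w(x)\ge u_p(x^+)^p+v_p(x^-)^p\qquad\text{for all }x.
$$

For $x>z$ we have $w''(x)=w''(z+)(x/z)^{p-2}$, where
$$
w''(z+)=(p-1)h'(z)/z=p-\psi'(z)/z\le p.
$$
So $w''\le p$ for $x>z$, and likewise for $x<y$. Consequently $V=w-1$ satisfies $V''-xV'+pV\le0$ away from $y$ and $z$.

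By Itô's formula, $(t+\varepsilon)^{p/2}V(W_t/\sqrt{t+\varepsilon})$ is a local supermartingale. Up to time $T$ it is dominated by a multiple of $(T+\varepsilon)^{p/2}+\sup_{t\le T}|W_t|^p$, which is integrable by the Burkholder–Davis–Gundy inequality. Optional stopping gives
$$
u_pE(W_T^+)^p+v_pE(W_T^-)^p-E(T+\varepsilon)^{p/2}\le\varepsilon^{p/2}V(0).
$$
Let $\varepsilon\to0$. ∎

## Appendix C. Proofs of the main results

We metrize weak convergence on $\mathbb R^2$ by $\mathsf d(\mu,\mu')=\inf E(|Y-Y'|\wedge1)$, the infimum being over all couplings.

### C.1. Proof of Theorem 2.1

Necessity in both parts follows from Lemmas A.1 and A.2, and from the isometry $EM(1)^2=E\langle M\rangle_1$.

*Sufficiency in (b).* We reveal $(\xi,T)$ continuously and then change time. The use of local time follows the embedding of Vallois (1983). Changes of time by a running maximum also occur in Gushchin (2018).

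Let $B$ be a Brownian motion with augmented filtration $(\mathcal G_u)$. Let $L$ be its local time at $0$, normalized so that $|B|-L$ is a martingale, and let $\zeta=\inf\{u:|B_u|=1\}$. Then $L_\zeta$ is standard exponential. Choose a non-decreasing function $q\ge0$ and a Borel function $f$ so that
$$
T=q(L_\zeta),\qquad \xi=f(T,B_{\zeta+1}-B_\zeta)
$$
have the prescribed joint law. Define
$$
N_u=E(\xi\mid\mathcal G_u),\qquad C_u=N_u^2+E(T-\xi^2\mid\mathcal G_u)=E(T\mid\mathcal G_u)-\operatorname{Var}(\xi\mid\mathcal G_u).
$$
The filtration is Brownian, so $N$ and $C$ are continuous. Moreover $C_0=0$, and $(N_u,C_u)=(\xi,T)$ for $u\ge\zeta+1$.

We claim that
$$
C_u\le T\quad\text{for all }u,\ \text{almost surely.} \tag{C.1}
$$
By continuity it suffices to fix $u$. Let $\pi_u$ be the conditional law of $(\xi,T)$ given $\mathcal G_u$. Then
$$
C_u=\int\{s-(x-N_u)^2\}\,\pi_u(dx,ds).
$$
On $\{u\ge\zeta\}$ the value of $T$ is known, and the claim is clear.

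On $\{u<\zeta\}$, write $l=L_u$ and $a=q(l)\le T$. With conditional probability $|B_u|$, the process $|B|$ reaches $1$ before $0$, and then $L_\zeta=l$. Otherwise $L_\zeta-l$ is standard exponential, so $L_\zeta$ has its original law conditioned to exceed $l$.

Since $q(v)>a$ implies $v>l$, it follows that $\pi_u$ is a mixture of two laws. One is carried by $\{s=a\}$. The other is the original law of $(\xi,T)$ conditioned on $T>a$. For every constant $c$, the integral of $s-(x-c)^2$ is at most $a$ under both laws. This is trivial for the first, and it is (2.2) for the second. Hence $C_u\le a\le T$, which proves (C.1).

For $a\ge0$, let $\tau_a=\inf\{u:C_u>a\}$ and $M_a=N_{\tau_a}$. Then $M$ is a càdlàg $L^2$-bounded martingale in the right-continuous filtration $(\mathcal G_{\tau_a})$.

If $a<T$, then $\tau_a<\infty$ and $C_{\tau_a}=a$. If $a\ge T$, then $\tau_a=\infty$ by (C.1), so $C_{\tau_a}=T$ and $M_a=\xi$. Thus $a\wedge T=C_{\tau_a}$ is adapted, and
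$$
M_a^2-a\wedge T=E(\xi^2-T\mid\mathcal G_{\tau_a}).
$$
Taking expectations at $a=0$ gives $M_0=0$. The identity also shows that $\langle M\rangle_a=a\wedge T$. Finally, substitute $a=t/(1-t)$ to bring the time interval to $[0,1]$.

*Sufficiency in (a).* The laws satisfying (2.1) form a convex set, which contains the law of $(0,\mathcal E)$ with $\mathcal E$ exponential. By mixing in a small multiple of this law, we may assume that $T$ is unbounded.

Fix $K>0$ and put $g=-E(\xi;T\le K)/P(T>K)$. With $c=g$ and $a=K$, inequality (2.1) reads
$$
E(\xi^2;T\le K)+g^2P(T>K)\le E(T\wedge K).
$$
Let $T'=T\wedge K$. Put $\xi'=\xi$ on $\{T\le K\}$, and $\xi'=g\pm w$ on $\{T>K\}$, with an independent symmetric sign. Then $E\xi'=0$, and we can choose $w\ge0$ so that $E\xi'^2=ET'$.

For $(\xi',T')$, condition (2.1) is unchanged when $a<K$ and is an equality when $a\ge K$. By (b), this pair is realized by a square integrable martingale. It equals $(\xi,T)$ with probability tending to one as $K\to\infty$. ∎

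### C.2. Proof of Theorem 2.2

By right-continuity and a diagonal argument, every finite dimensional distribution of a limit $(X,A)$ has the form considered in Lemma A.2. This proves necessity.

For sufficiency, fix $n$. Let $t_k=k2^{-n}$ for $k\le n2^n$, and let $Y_k$ be the increment of $(X,A)$ over $[t_{k-1},t_k]$. Let $\kappa_k(y)$ be the conditional law of $Y_k$ given $(Y_1,\dots,Y_{k-1})=y$, and let $(x,s)$ be the sum of the components of $y$.

For almost every $y$, the supermartingale inequalities hold simultaneously for all rational $c'$ and all rational $a'\ge s$. They say that $\kappa_k(y)$ satisfies (2.1) with $c=c'-x$ and $a=a'-s$. Approximating $a$ from above and using Fatou's lemma, we see that $\kappa_k(y)$ satisfies Hypothesis 2.1.

By Theorem 2.1, there are square integrable martingales $M^{(i)}$ on $[0,1]$ such that the laws $\lambda_i$ of $(M^{(i)}(1),\langle M^{(i)}\rangle_1)$ are dense among the laws satisfying Hypothesis 2.1. Let $i_k(y)$ be the first $i$ with $\mathsf d(\lambda_i,\kappa_k(y))<4^{-n}$. An optimal coupling of these two laws can be chosen measurably in $y$ (Villani, 2009, Corollary 5.22).

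We now construct $M_n$ together with a copy of $(Y_k)$. Suppose that $y$ is known at time $t_{k-1}$. Run a fresh copy of $M^{(i_k(y))}$ during $[t_{k-1},t_k]$, and let $Y_k'$ be the resulting increment of $(M_n,A_n)$. At time $t_k$, draw $Y_k$ from the chosen coupling given $Y_k'$, using an independent uniform variable. Keep $M_n$ constant after time $n$.

The process $M_n$ is a martingale, the sequence $(Y_k)$ has the correct law, and
$$
\sum_kE(|Y_k-Y_k'|\wedge1)\le n2^{-n}.
$$
Hence $(M_n,A_n)\rightsquigarrow(X,A)$ along the dyadic times. ∎

### C.3. Proof of Theorem 2.3

Conditions 1 and 2 are equivalent by tightness and Theorem 2.1(a). The last assertion follows from Theorem 2.1(b). Condition 2 implies condition 3 because
$$
(\xi-c)^2\wedge r\le(\xi-c)^2\,\mathbb I(T\le a)+r\,\mathbb I(T>a).
$$
It remains to construct the coupling from (1.1).

*Step 1: smoothing.* Let $Z$ be standard normal and independent of $\xi$. The laws of $\xi+\varepsilon Z$ and $T+\varepsilon^2$ again satisfy (1.1). For $a<\varepsilon^2$ this is trivial. For $a\ge\varepsilon^2$, apply (1.1) at $(c-\varepsilon Z,a-\varepsilon^2)$ and integrate in $Z$.

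By Theorem 2.1(a), Hypothesis 2.1 is preserved under weak limits. We may therefore assume that $\xi$ has a positive continuous density $f$.

*Step 2: nested intervals.* For $y\le z$, put
$$
m(y,z)=E(\xi;\,y\le\xi\le z)+\frac{y+z}2\,P(\xi\notin[y,z]).
$$
Its partial derivatives are
$$
\partial_ym=\frac{z-y}2f(y)+\frac12P(\xi\notin[y,z]),\qquad
\partial_zm=\frac{z-y}2f(z)+\frac12P(\xi\notin[y,z]),
$$
and both are positive. Also $|m(c-\rho,c+\rho)-c|\le\rho$. So for each $\rho\ge0$ there is a unique centre $c_\rho$ with $m(c_\rho-\rho,c_\rho+\rho)=0$. Write
$$
I_\rho=[y_\rho,z_\rho]=[c_\rho-\rho,\,c_\rho+\rho].
$$

Let $\rho'>\rho$. If $y_{\rho'}\ge y_\rho$, then $z_{\rho'}>z_\rho$, and so $m(y_{\rho'},z_{\rho'})>0$, which is false. Hence $y_{\rho'}<y_\rho$, and likewise $z_{\rho'}>z_\rho$. The intervals are therefore nested, and $c_\rho$ is Lipschitz in $\rho$.

They also exhaust $\mathbb R$. If $z_\rho$ stayed bounded, then $y_\rho\to-\infty$ while $P(\xi>z_\rho)$ stayed bounded away from zero. This would force $m(y_\rho,z_\rho)\to-\infty$. The other end is symmetric. Thus $G(\rho)=P(\xi\in I_\rho)$ is a continuous increasing bijection from $[0,\infty)$ onto $[0,1)$.

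*Step 3: the coupling.* Let $R=\inf\{\rho:\xi\in I_\rho\}$, so that $G(R)$ is uniform. Define $T$ by applying the quantile function of its prescribed law to $G(R)$.

Fix $a\ge0$. If $P(T>a)=0$, then (2.1) follows from (1.1) on letting $r\to\infty$. Otherwise $P(T\le a)=G(\rho)$ for some $\rho$, and $\{T\le a\}=\{\xi\in I_\rho\}$ almost surely. The function
$$
c\longmapsto E\{(\xi-c)^2;\,\xi\in I_\rho\}-c^2
$$
is a concave quadratic. Its derivative at $c_\rho$ is $-2m(y_\rho,z_\rho)=0$, so its maximum is attained there. That maximum equals
$$
E\{(\xi-c_\rho)^2\wedge\rho^2\}-\rho^2P(T>a)-c_\rho^2,
$$
which is at most $E(T\wedge a)$ by (1.1). This is (2.1). ∎

### C.4. Proof of Theorem 3.1

(a) For necessity, apply Theorem 2.3 to the increments of $M_n$ over $[s,t]$.

For sufficiency, consider the successive intervals of length $2^{-n}$. By Theorem 2.3, the increments of $X$ and $A$ over each of them have a coupling satisfying Hypothesis 2.1. By Theorem 2.1, some martingale realizes this coupling within $\mathsf d$-distance $4^{-n}$. Placing independent such martingales end to end gives both convergences at the dyadic times.

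In the setting of (b), the blocks can be taken identically distributed. The pairs $(M_n(1),A_n(1))$ are tight, and they are row sums of an i.i.d. array. Along a subsequence they converge to an infinitely divisible law, and the random walks converge to the associated Lévy process.

(b) Suppose that (1.1) holds for $X_h$ and $A_h$, for all $h>0$. Subtract $c^2$, divide by $h$, and let $h\to0$. For $r>c^2$, the function $g_{c,r}$ is bounded, continuous, smooth near $0$, and vanishes at $0$. Hence $Eg_{c,r}(X_h)/h\to\ell(c,r)$ (Sato, 1999, Corollary 8.9 and Theorem 31.5).

Likewise, if $a>0$ is not an atom of $\nu$, the right side tends to $\delta+\int(s\wedge a)\,\nu(ds)+r\bar\nu(a)$. This expression is right-continuous in $a$, so Hypothesis 3.1 follows.

Conversely, assume Hypothesis 3.1 and fix $h,r>0$. We prove (1.1) for $X_h$ and $A_h$ by comparing both sides with one differential equation. Put $\theta=\delta$ on $(-\infty,0)$, and let $\varrho$ be a solution on $[0,h]$ of
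$$
\varrho'=\theta(\varrho),\qquad\varrho(h)=r.
$$
It is non-decreasing. Suppose first that $\varrho(0)\ge0$. We show that
$$
E\{(X_h-c)^2\wedge r\}-c^2\ \le\ r-\varrho(0)\ \le\ E(A_h\wedge a)+rP(A_h>a). \tag{C.2}
$$

*The right inequality.* Let $J_t=A_t\wedge a-\varrho(t)\,\mathbb I(A_t\le a)$ and $a_t=a-A_{t-}$. Along every path,
$$
J_h-J_0\ge\int_0^h\mathbb I(a_t\ge0)\{\delta-\varrho'(t)\}\,dt+\sum_{t\le h}\mathbb I(a_t\ge0)\{\Delta A_t\wedge a_t+\varrho(t)\,\mathbb I(\Delta A_t>a_t)\}.
$$
The only term omitted is non-negative, and arises when $A$ passes the level $a$ without jumping over it. By the compensation formula, the right side has expectation
$$
E\int_0^h\mathbb I(a_t\ge0)\Big\{\delta+\int(s\wedge a_t)\,\nu(ds)+\varrho(t)\bar\nu(a_t)-\theta(\varrho(t))\Big\}\,dt.
$$
The integrand is non-negative by the definition of $\theta$, with a passage to the limit when $a_t=0$. Thus $EJ_h\ge-\varrho(0)$, as required.

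*The left inequality.* Let $\eta$ be a smooth probability density supported in $(0,\varepsilon)$, and put
$$
F(t,x)=\int\{\varrho(t)-e-(x-c)^2\}^+\,\eta(e)\,de .
$$
This function is $C^{1,2}$, with compact support in $x$. Fix $(t,x)$, and write $c'=c-x$, $y=\varrho(t)-c'^2$ and $\beta=\int_{e<y}\eta(e)\,de$. Then
$$
\partial_tF=\beta\varrho'(t),\qquad\partial_xF=2\beta c',\qquad\partial_x^2F\ge-2\beta,
$$
and, for every jump size $z$,
$$
F(t,x+z)-F(t,x)\ge-\int_{e<y}g_{c',\varrho(t)-e}(z)\,\eta(e)\,de .
$$
The quantity $g_{c',\varrho(t)-e}(z)+2c'\chi(z)$ is at most $z^2$ for $|z|\le1$, and at most $r$ otherwise. So we may interchange the integrals in $e$ and $z$. With $\mathcal L$ the generator of $X$, this gives
$$
(\partial_t+\mathcal L)F(t,x)\ge\int_{e<y}\{\theta(\varrho(t))-\ell(c',\varrho(t)-e)\}\,\eta(e)\,de\ge0,
$$
by Hypothesis 3.1 and the monotonicity of $\theta$. Dynkin's formula yields $EF(h,X_h)\ge F(0,0)$. Letting $\varepsilon\to0$, we obtain
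$$
E\{r-(X_h-c)^2\}^+\ge\varrho(0)-c^2,
$$
which is the left inequality in (C.2).

Finally, suppose that $\varrho(0)<0$, so that $\varrho(t_0)=0$ for some $t_0\in(0,h)$. The right inequality in (C.2), applied on $[t_0,h]$, gives
$$
E(A_{h-t_0}\wedge a)+rP(A_{h-t_0}>a)\ge r.
$$
The same bound holds for $A_h$, and (1.1) is then trivial. Part (a) completes the proof. ∎

### C.5. Proof of Proposition 3.2

*Necessity.* Let $I=(p,q]$ or $I=[0,q]$, where $0<p<q$ are not atoms of $\nu$. The process $\mathbb I(\Delta A_n\in I)$ is predictable. Its integrals against $M_n$ and $A_n$ are therefore a martingale $M_n^I$ and its compensator $A_n^I$.

For $I=(p,q]$, this pair is the sum of the jumps of $(M_n,A_n)$ with $\Delta A_n\in I$. For $I=[0,q]$, it is obtained by deleting the jumps with $\Delta A_n>q$. At a fixed time $t$, both operations are almost surely $\mathcal J_1$-continuous at $(X,A)$. Denote their results on $(X,A)$ by $(X^I,A^I)$. Since $EA_t^I<\infty$, Theorem 2.1 and Remark 2.1 give
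$$
EX_t^I=0,\qquad E(X_t^I)^2\le EA_t^I. \tag{C.3}
$$

Disintegrate the Lévy measure of $(X,A)$ on $\{s>0\}$ as $\nu(ds)\Pi_s(dx)$. Applied to the intervals $(p,q]$, (C.3) shows that $\Pi_s$ is centred, with variance at most $s$, for $\nu$-almost every $s$.

Given $\mathcal A$, the jumps of $X$ at the jump times of $A$ are independent, with laws $\Pi_{\Delta A}$. Sum those up to time $t$ with $\Delta A>q$, and let $q\to0$. The sums converge in conditional $L^2$ to a variable $S_t$ with conditional mean $0$ and conditional variance at most $A_t-\delta t$.

The remainder $X_t-S_t$ is the limit in probability of $X_t^{[0,q]}$. It is therefore independent of all the jumps of $(X,A)$ with $\Delta A>0$, and hence of $(\mathcal A,S_t)$. By (C.3) and boundedness in $L^2$, it is centred with variance at most $\delta t$. Adding the two parts gives the result.

*Sufficiency.* Given $\mathcal A$, the increments $X_{k/n}-X_{(k-1)/n}$ are independent and centred, with variances at most $A_{k/n}-A_{(k-1)/n}$. Add to each a conditionally independent centred variable that supplies the missing variance and vanishes with probability at least $1-n^{-2}$.

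Let $M_n(t)$ be the sum of the first $\lfloor nt\rfloor$ modified increments, and include $\mathcal A$ in the initial $\sigma$-field. Then $A_n(t)=A_{\lfloor nt\rfloor/n}$. On a compact time interval, with probability tending to one, also $M_n(t)=X_{\lfloor nt\rfloor/n}$. These discretizations converge to $(X,A)$ in the $\mathcal J_1$-topology. ∎

### C.6. Proof of Theorem 4.1

Let $S$ be the set of attainable pairs $(k_+,k_-)$. It is closed, by a diagonal argument. It is also convex: if $M_n$ and $M_n'$ are independent and realize two points of $S$, then $M_n(\vartheta t)+M_n'((1-\vartheta)t)$ realizes their convex combination.

*Step 1: $K_\alpha\subset S$.* Take an $\alpha$-interval $(y,z)$ and a point $x_0$ in it. Let $T$ be the exit time of $(x_0+W_t)/\sqrt{1+t}$ from $(y,z)$. On the time scale $\log(1+t)$, this process is an Ornstein–Uhlenbeck process, with first Dirichlet eigenvalue $\alpha/2$ on $(y,z)$. The eigenfunction expansion and Green's formula give, for some $C>0$,
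$$
P(T>t,\ \text{exit at }x)\sim C\rho_{y,z}(\{x\})\,t^{-\alpha/2},\qquad x\in\{y,z\}.
$$
On exit at $x$ we have $W_T=x\sqrt{1+T}-x_0$. Hence
$$
w^\alpha P(\pm W_T>w)\to C\int(x^\pm)^\alpha\,d\rho_{y,z}\qquad(w\to\infty).
$$
If $\alpha>1$, then $E\sqrt T<\infty$, so $EW_T=0$.

Run independent copies of this stopped Brownian motion on successive intervals of length $1/n$, and multiply by $(nC)^{-1/\alpha}$. The stable limit theorem for i.i.d. sums shows that the corresponding point of $\Gamma_\alpha$ lies in $S$.

If $\alpha<1$, let $T$ instead be the inverse local time of $W$ at $0$, evaluated at an independent positive $\alpha$-stable variable. Then $W_T=0$ and $T$ is positive $\alpha/2$-stable. The same construction gives $(0,0)\in S$.

*Step 2: $S\subset K_\alpha$.* Let $(k_+,k_-)\in S$. By the Dambis–Dubins–Schwarz theorem, $M_n(1)=W_n(A_n(1))$, where $W_n$ is a Brownian motion and $A_n(1)$ is a stopping time. Let $(W,T)$ be a subsequential limit in law of $(W_n,A_n(1))$.

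The independence of $W_{t+\cdot}-W_t$ from $(W_{\cdot\wedge t},T\wedge t)$ passes to the limit. So $T$ is a stopping time of a filtration in which $W$ is a Brownian motion. Moreover $T$ has the law of $A_1$, and $W_T$ has the law of $X_1$. From the tails of these laws, as $p\uparrow\alpha$,
$$
(\alpha-p)ET^{p/2}\to\alpha,\qquad(\alpha-p)E(W_T^\pm)^p\to\alpha k_\pm. \tag{C.4}
$$

Take an $\alpha$-interval with $y<0<z$. Lemma B.2 and (C.4) give $u_\alpha k_++v_\alpha k_-\le1$. At the point of $\Gamma_\alpha$ defined by $(y,z)$, this linear form equals $\int(h+1)\,d\rho_{y,z}$, which is $1$ by (B.1). By Lemma B.1, the farthest point of $S$ on each ray of the open quadrant therefore belongs to $\Gamma_\alpha$.

For $1<p<2$ and $ET^{p/2}<\infty$, Davis (1976) proved that $E|W_T|^p\ge\mu_p^p\,ET^{p/2}$. If $\alpha>1$, it follows from (C.4) that $k_++k_-\ge\mu_\alpha^\alpha$. By Lemma B.1, the segment of the quadrant on which equality holds lies in $K_\alpha$. If $\alpha<1$, the origin lies in $K_\alpha$.

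In both cases, each point of $S$ in the open quadrant lies on its ray between two points of $K_\alpha$, and so belongs to $K_\alpha$. Since $S$ is convex, its points on the axes are limits of such points. Hence $S=K_\alpha$. ∎

## References

Abi Jaber, E., Attal, E. and Søjmark, A. (2026). Volterra clocks and their pure-jump limits: hitting times of curved boundaries. arXiv:2605.29073.

Breiman, L. (1967). First exit times from a square root boundary. *Proc. Fifth Berkeley Symp.*, Vol. II, Part 2, 9–16.

Brutsche, J. (2026). Stable convergence of partial sum processes towards discontinuous limits. arXiv:2608.12740.

Davis, B. (1976). On the $L^p$ norms of stochastic integrals and other martingales. *Duke Math. J.* 43, 697–704.

Greenwood, P. and Perkins, E. (1983). A conditioned limit theorem for random walk and Brownian local time on square root boundaries. *Ann. Probab.* 11, 227–261.

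Gushchin, A. A. (2018). The joint law of terminal values of a nonnegative submartingale and its compensator. *Theory Probab. Appl.* 62, 216–235.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Lenglart, E. (1977). Relation de domination entre deux processus. *Ann. Inst. H. Poincaré B* 13, 171–179.

Monroe, I. (1972). On embedding right continuous martingales in Brownian motion. *Ann. Math. Statist.* 43, 1293–1311.

Olver, F. W. J. et al., editors (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press.

Rémillard, B. and Vaillancourt, J. (2023a). Central limit theorems for martingales-I: continuous limits. arXiv:2301.07267.

Rémillard, B. and Vaillancourt, J. (2023b). Central limit theorems for martingales-II: convergence in the weak dual topology, with corrections. arXiv:2304.04887.

Rémillard, B. and Vaillancourt, J. (2025). Central limit theorems for martingales-III: discontinuous compensators. arXiv:2506.22354.

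Rogers, L. C. G. (1993). The joint law of the maximum and terminal value of a martingale. *Probab. Theory Related Fields* 95, 451–466.

Rost, H. (1971). The stopping distributions of a Markov process. *Invent. Math.* 14, 1–16.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Simon, T. (1999). Subordination in the wide sense for Lévy processes. *Probab. Theory Related Fields* 115, 445–477.

Vallois, P. (1983). Le problème de Skorokhod sur $\mathbb R$: une approche avec le temps local. *Séminaire de Probabilités XVII*, 227–239.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Wang, G. (1991). Sharp inequalities for the conditional square function of a martingale. *Ann. Probab.* 19, 1679–1688.
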